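\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\Agg}{\textsc{Agg}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

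\begin{document}
\title{A Second-Order Convergence Theory for Byzantine Resilient Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed learning, Byzantine resilient SGD (BRSGD) defends against malicious nodes by following an aggregate of the reported gradients which is, on average, a descent direction. Roberts and Smyth [EURO J.~Comput.~Optim., 2022] proved that its best iterate approaches first-order stationarity in expectation. This allows the adversary to steer the method to a saddle point. We remove this possibility by adding rare random kicks, which are computed from the iterates alone and have arbitrarily small total variance. Under the assumptions of Roberts and Smyth, their rate is retained, the gradient at the last iterate vanishes almost surely, and for $C^2$ objectives almost surely no nondegenerate saddle is an accumulation point. If also the norm of the mean aggregate is at most a multiple of the gradient norm, then almost surely every accumulation point is second-order stationary, for any $C^2$ objective in their class and any resilience angle. We show that adding Gaussian noise to every aggregate is not an adequate substitute for the kicks.
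\end{abstract}

\section{Introduction} \label{sec_intro}
When a model is trained on data held by many nodes, a server typically asks each node for a stochastic gradient and combines the replies. A faulty or compromised node may reply with anything, and one such Byzantine node is enough to control the average. Blanchard et al.~\cite{BEGS} therefore replaced the average by an aggregate whose mean is positively correlated with the true gradient, the quality of the correlation being measured by an angle $\alpha<\pi/2$. For the resulting method, BRSGD, Roberts and Smyth \cite{RS} proved that
\begin{equation} \label{eq_old}
\lim_{K\to\infty}\ \min_{0\le k<K}\E\|\grad F(w_k)\|=0
\end{equation}
when the objective $F$ is smooth and bounded below and the honest gradients satisfy expected smoothness.

For nonconvex objectives, stationarity is a weak form of protection. An adversary who can tilt the mean update by a fixed angle, however small, can guide an open set of initial points to a saddle, and \eqref{eq_old} counts this as success. Such an adversary can also hold the iterates on a ridge of negative curvature forever, despite Gaussian noise in every aggregate. In this paper we strengthen \eqref{eq_old} to almost sure second-order stationarity of the last iterate. The aggregation function and the learning rates are unchanged, and the server only has to perturb its iterate from time to time.

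\paragraph{Related Work}
First-order guarantees for biased gradients are well developed. Demidovich et al.~\cite{DMSR} give complexity bounds under a condition which covers the setting of \cite{RS}, extending the unbiased theory of \cite{KR}. Last-iterate convergence of the gradient is studied in \cite{BT,LM}. For robust aggregation with momentum, heterogeneous data or generalized smoothness, see \cite{KHJ,SPYWL,RWL,BHTG}. For general nonconvex objectives, these results do not distinguish saddles from minimizers.

Without an adversary, saddles are avoided through random initialization \cite{LSJR} or through noise \cite{Pem,BD,MHKC,LY}. The latter results show that SGD does not converge to a saddle, or to a set of saddles. They rely on stable manifolds, and any bias has to be a negligible remainder. A Byzantine bias is as large as the gradient and is chosen adaptively, so there is no stable manifold to work with. The idea of perturbing the iterates deliberately is taken from \cite{GHJY,JGNKJ}.

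The closest works are those of Yin et al.~\cite{YCRB}, who identified the saddle point attack, and Allen-Zhu et al.~\cite{AELA}. The first assumes a uniform bound on the absolute error of the aggregate, and reaches second-order stationarity up to a tolerance set by this bound. The second uses a particular filter which follows each node over time, and requires almost surely bounded noise. Both assume a Lipschitz Hessian and give polynomial complexity bounds. Neither applies to a general resilient aggregator, for which we show that bounds polynomial in the dimension are impossible.

\paragraph{Contributions}
Our main result is Theorem~\ref{thm_main}. It concerns BRSGD with kicks of total variance at most $\sigma^2$, where $\sigma$ is arbitrary and $\sigma=0$ gives the original method.
\begin{enumerate}[label=(\roman*)]
\item Under assumptions slightly weaker than those of \cite{RS}, $\grad F(w_k)\to0$ almost surely and in mean square, for every $\sigma\ge0$.
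\item If $\sigma>0$ and $F$ is $C^2$, then almost surely no nondegenerate saddle is an accumulation point. Nothing more is assumed of the aggregator or the noise.
\item If moreover the norm of the mean aggregate is at most a multiple of the gradient norm, then almost surely every accumulation point has a positive semidefinite Hessian. For a uniformly continuous Hessian, $\liminf_k\lambda_{\min}(\grad^2F(w_k))\ge0$ almost surely.
\end{enumerate}
Part (i) contains \eqref{eq_old} and follows from known arguments. The new content is (ii) and (iii), which to our knowledge are the first second-order guarantees for general resilient aggregators. Part (iii) allows degenerate and non-isolated critical points, and iterates which are unbounded or do not converge. Its proof uses an instability function in the sense of Chetaev \cite[Chapter 4]{Khalil}, which we take to be an indefinite quadratic form in the gradient.

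The first-order rate of \cite{RS} is preserved. Our second-order conclusions are asymptotic, and we prove no rate for them. Examples show that they fail without the kicks, and that the extra assumption in (iii) cannot be dropped.

\paragraph{Structure}
Section~\ref{sec_model} sets out the model, the algorithm and the theorem of \cite{RS}. Section~\ref{sec_analysis} proves the main result. Rates and counterexamples are in Section~\ref{sec_rate}, and Section~\ref{sec_conclusion} lists some remaining questions.

\paragraph{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. For $F\in C^2$ we write $\lambda_-(w):=\max\{0,-\lambda_{\min}(\grad^2F(w))\}$. A critical point $w$ is \emph{second-order stationary} if $\lambda_-(w)=0$, and is a \emph{saddle} otherwise. It is \emph{nondegenerate} if $\grad^2F(w)$ is invertible.

\section{Problem \& Perturbed Byzantine Resilient SGD} \label{sec_model}

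\subsection{Adversarial Model}
A server minimizes $F:\R^d\to\R$ with the help of $m$ nodes. In round $k$ it broadcasts $w_k$, and each node independently computes a gradient estimate distributed as $G(w_k)$. The adversary sees these estimates and the whole past, and overwrites up to $q<m/2$ of them. It may choose different nodes in different rounds. The server applies a function \Agg{} to the $m$ messages and obtains $A_k\in\R^d$.

Let $\cF_k$ be the history before round $k$, which determines $w_k$, and let $\E_k:=\E[\,\cdot\mid\cF_k]$. The $\sigma$-algebra $\cF_k^+$, with $\cF_k\subseteq\cF_k^+\subseteq\cF_{k+1}$, also records the messages of round $k$ and $A_k$. We write $g_k:=\grad F(w_k)$. The learning rates are deterministic and satisfy
\begin{equation} \label{eq_lr}
\alpha_0\ge\alpha_1\ge\cdots>0,\qquad S_k:=\sum_{j<k}\alpha_j\to\infty,\qquad \sum_{k}\alpha_k^2<\infty.
\end{equation}

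\begin{assumption} \label{ass_smooth}
The gradient of $F$ is $L$-Lipschitz, and $\Delta(w):=F(w)-F_{\rm low}\ge0$ for some constant $F_{\rm low}$. We put $\Delta_k:=\Delta(w_k)$.
\end{assumption}

\begin{assumption}[Expected smoothness \cite{KR}] \label{ass_abc}
There are $A,B,C\ge0$ such that $\E_k[G(w_k)]=g_k$ and $\E_k\|G(w_k)\|^2\le2A\Delta_k+B\|g_k\|^2+C$ for all $k$.
\end{assumption}

\begin{assumption}[Resilience] \label{ass_res}
There are $\alpha\in[0,\pi/2)$, $E,\nu\ge0$ and $\cF_k$-measurable vectors $\bar A_k$ such that, with $\mu:=1-\sin\alpha$, for all $k$,
\[
\langle\bar A_k,g_k\rangle\ge\mu\|g_k\|^2,\qquad
\|\E_k[A_k]-\bar A_k\|^2\le\nu\alpha_k(1+\Delta_k),\qquad
\E_k\|A_k\|^2\le E\,\E_k\|G(w_k)\|^2 .
\]
\end{assumption}

The condition used in \cite{RS} is the case $\nu=0$, in which $\bar A_k=\E_k[A_k]$. Remark~\ref{rem_examples} explains why we allow $\nu>0$.

\subsection{Perturbed BRSGD Algorithm}
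We group the rounds into epochs. Let $k_1:=0$, and let $k_{n+1}$ be the least $k$ with $S_k-S_{k_n}\ge1$. Define
\[
I_n:=\{k_n,\ldots,k_{n+1}-1\},\qquad t_n:=\sum_{k\in I_n}\alpha_k,\qquad a_n:=\alpha_{k_n},\qquad b_n:=(a_n+1/n)^{1/2}.
\]
Then $1\le t_n\le1+a_n$ and $b_n$ is decreasing. Since $a_{n+1}\le\sum_{k\in I_n}\alpha_k^2$, both $\sum_na_n$ and $\sum_nb_n^3$ are finite. Algorithm~\ref{alg} runs BRSGD and may kick the iterate at the end of each epoch. Given $\cF^+_{k_{n+1}-1}$, the variables $\chi_n$ and $\zeta_n$ are independent and have the stated laws. The adversary learns them as soon as they are drawn.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require $w_0\in\R^d$, learning rates $\{\alpha_k\}$, aggregation function \Agg, and $\sigma\ge0$. Put $Z_0=1$.
\For{$n=1,2,\ldots$}
\For{$k\in I_n$}
\State Aggregate the messages at $w_k$ into $A_k$, and set $w_{k+1}=\hat w_{k+1}=w_k-\alpha_kA_k$.
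\EndFor
\State Set $D_n=\max_{k\in I_n}\|\hat w_{k+1}-w_{k_n}\|$, \ $\rho_n=\min\{1,D_n+b_n\}$, \ $Z_n=Z_{n-1}+\rho_n^3$.
\State Draw $\chi_n\sim\mathrm{Bernoulli}(\rho_n)$ and $\zeta_n\sim N(0,I/d)$.
\State Reset $w_{k_{n+1}}=\hat w_{k_{n+1}}+\chi_n\,\sigma\rho_nZ_n^{-1}\zeta_n$.
\EndFor
\end{algorithmic}
\caption{Perturbed BRSGD}
\label{alg}
\end{algorithm}

The kicks use no function values, no extra communication and no problem constants. Their size follows the displacement $D_n$, which stands in for the gradient norm and hence for the strength of the adversary. Their probability also follows $D_n$. Thus a passage through a region of negative curvature has a fixed chance of being kicked, however slow it is, while an exponentially fast escape covers little distance and is seldom interrupted. The factor $Z_n^{-1}$ stops the adversary from provoking too much variance.

We write $W_n:=w_{k_n}$ for the start of epoch $n$, and $\hat W_n:=\hat w_{k_{n+1}}$ for its end before the kick. The corresponding $\sigma$-algebras are $\cG_n:=\cF_{k_n}$ and $\cG_n^+:=\cF^+_{k_{n+1}-1}$. The kicks $\xi_k:=w_{k+1}-\hat w_{k+1}$ satisfy
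\begin{equation} \label{eq_budget}
\E[\xi_k\mid\cF_k^+]=0,\qquad
\sum_k\E\|\xi_k\|^2=\sigma^2\,\E\sum_n\frac{\rho_n^3}{Z_n^2}\le\sigma^2\,\E\sum_n\Big(\frac1{Z_{n-1}}-\frac1{Z_n}\Big)\le\sigma^2 .
\end{equation}
If $\sigma>0$, then for all $\ell,Z\ge1$ there is $c_*(\ell,Z)\in(0,1]$ such that, for any $\cG_n^+$-measurable vector $z$,
\begin{equation} \label{eq_kick}
\Prob\big(\chi_n=1,\ \|W_{n+1}-\hat W_n-\rho_nz\|\le\rho_n\ \big|\ \cG_n^+\big)\ge c_*(\ell,Z)\,\rho_n\quad\text{on }\{\|z\|\le\ell,\ Z_n\le Z\}.
\end{equation}
Indeed, the density of $s\zeta_n$ is bounded below on the ball of radius $\ell+1$, uniformly in $s\in[\sigma/Z,\sigma]$.

\subsection{Existing Convergence Theory}
The result to be improved reads as follows in our notation, with $A':=AE$, $B':=BE$ and $C':=CE$.

\begin{theorem}[Theorem 3.4, \cite{RS}] \label{thm_old}
Let Assumptions~\ref{ass_smooth}--\ref{ass_res} hold with $\nu=0$. Suppose that $\{\alpha_k\}$ is non-increasing and square summable, that $LB'\alpha_0\le\mu$, and that $k\alpha_{k-1}\to\infty$. Then Algorithm~\ref{alg} with $\sigma=0$ satisfies \eqref{eq_old}.
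\end{theorem}

These learning rates satisfy \eqref{eq_lr}. The earlier theorem of \cite{BEGS} is almost sure, but it needs a $C^3$ objective, fourth moments and a confinement condition, and its conclusion is also first-order.

\section{New Convergence Analysis} \label{sec_convergence}\label{sec_analysis}
Assumptions~\ref{ass_smooth}--\ref{ass_res} and \eqref{eq_lr} are in force throughout this section. For degenerate saddles we will also use the following bound, which is standard for biased gradients \cite{BCN}.

\begin{assumption}[Bounded drift] \label{ass_drift}
There is $M\ge1$ such that $\|\bar A_k\|\le M\|g_k\|$ for all $k$.
\end{assumption}

\begin{remark} \label{rem_examples}
Resilience of Krum \cite{BEGS} and of median-based rules \cite{XKG} is proved by showing that $\|\E_k[A_k]-g_k\|\le\sin(\alpha)\|g_k\|$, which also gives Assumption~\ref{ass_drift} with $M=2$. Those proofs need the noise to be small relative to the gradient. With $\nu>0$ this can be avoided by minibatching. Let node $i$ compute the average $G_{i,k}$ of $\lceil1/\alpha_k\rceil$ independent copies of $G(w_k)$, and let $A_k$ be a geometric median of the messages. Comparing the sums of distances from the messages to $A_k$ and to $g_k$ gives
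$(m-2q)\|A_k-g_k\|\le2\sum_{i=1}^m\|G_{i,k}-g_k\|$. Hence
\[
\E_k\|A_k-g_k\|^2\le4m^2(m-2q)^{-2}\alpha_k\,\E_k\|G(w_k)\|^2 ,
\]
and Assumptions~\ref{ass_res} and \ref{ass_drift} hold with $\bar A_k=g_k$ against every attack.
\end{remark}

Assumption~\ref{ass_smooth} implies $\|g_k\|^2\le2L\Delta_k$. With Young's inequality, this gives a constant $V>0$ such that
\begin{equation} \label{eq_moments}
\E_k\|A_k\|^2\le V(1+\Delta_k),\qquad
\langle\E_k[A_k],g_k\rangle\ge\frac\mu2\|g_k\|^2-V\alpha_k(1+\Delta_k).
\end{equation}
We measure the gradient and the noise in epoch $n$ by
\[
\Gamma_n:=\sum_{k\in I_n}\alpha_k\|g_k\|^2,\qquad e_n:=\max_{k\in I_n}\Big\|\sum_{j=k_n}^k\alpha_j(A_j-\bar A_j)\Big\| .
\]
The first lemma uses standard arguments, as in \cite{BT,LM}.

\begin{lemma} \label{lem_first}
For every $\sigma\ge0$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sup_k\E\Delta_k<\infty$, $\sum_n\E\Gamma_n<\infty$, and $\Delta_k$ converges almost surely to a finite limit.
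\item There is a constant $C_0>0$ with $\E[e_n^2\mid\cG_n]\le C_0a_n(1+\Delta(W_n))$ for all $n$. Hence $\sum_ne_n^2<\infty$ almost surely.
\item $g_k\to0$ almost surely and in mean square, and $w_{k+1}-w_k\to0$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
By smoothness, \eqref{eq_budget} and \eqref{eq_moments}, with $V':=V(1+L/2)$,
\begin{equation} \label{eq_descent}
\E_k[1+\Delta_{k+1}]\le(1+V'\alpha_k^2)(1+\Delta_k)-\frac\mu2\alpha_k\|g_k\|^2+\frac L2\E_k\|\xi_k\|^2 .
\end{equation}
The product $\Pi:=\prod_k(1+V'\alpha_k^2)$ is finite, so taking expectations gives the first two claims of (a). The third is the Robbins--Siegmund theorem \cite{RSieg}: a nonnegative adapted sequence with $\E_k[X_{k+1}]\le(1+p_k)X_k+p_k'$, where $p_k,p_k'\ge0$ are adapted and almost surely summable, converges almost surely.

There is no kick inside an epoch, so \eqref{eq_descent} gives $\E[1+\Delta_k\mid\cG_n]\le\Pi(1+\Delta(W_n))$ for $k\in I_n$. Split $A_j-\bar A_j$ into $A_j-\E_j[A_j]$ and $\E_j[A_j]-\bar A_j$. Doob's inequality for the first part and Cauchy--Schwarz for the second yield
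\[
\E[e_n^2\mid\cG_n]\le(8V+2\nu t_n)\,\Pi\,(1+\Delta(W_n))\sum_{k\in I_n}\alpha_k^2 .
\]
The last sum is at most $t_na_n$, and (b) follows.

For (c), the martingale $N_k:=\sum_{j<k}(\alpha_j(A_j-\E_j[A_j])-\xi_j)$ is bounded in $L^2$, so it converges almost surely and in $L^2$. For $l\ge k$,
\[
w_l-w_k=-\sum_{j=k}^{l-1}\alpha_j\E_j[A_j]-(N_l-N_k).
\]
By (a) and \eqref{eq_moments}, the sequence $\E_j[A_j]$ is bounded almost surely and in $L^2$. In particular $w_{k+1}-w_k\to0$ almost surely. Fix $\tau>0$. The indices $l\ge k$ with $S_l-S_k\le\tau$ have total weight $\sum\alpha_l\ge\tau$. Comparing $g_k$ with the smallest $g_l$ among them gives
\[
\|g_k\|\le\Big(\frac1\tau\sum_{l\ge k}\alpha_l\|g_l\|^2\Big)^{1/2}+L\tau\sup_j\|\E_j[A_j]\|+L\sup_{l\ge k}\|N_l-N_k\| .
\]
The same argument gives this inequality with each norm replaced by the $L^2(\Prob)$ norm. In both versions, let $k\to\infty$ and then $\tau\to0$.
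\end{proof}

\subsection{Nondegenerate Saddles}
Without Assumption~\ref{ass_drift}, the adversary may move the iterate along level sets at a speed which does not vanish with the gradient. We therefore track only the value of $F$. We use the Dubins--Savage inequality \cite{DS}: if $X_j$ are martingale differences with conditional variances $v_j$, then for all $a,b>0$,
\begin{equation} \label{eq_ds}
\Prob\Big(\sum_{j\le k}X_j\ge a+b\sum_{j\le k}v_j\text{ for some }k\Big)\le\frac1{1+ab}.
\end{equation}

\begin{lemma} \label{lem_nondeg}
Let $\sigma>0$ and $F\in C^2$, and let $w^*$ be a nondegenerate saddle. Then $\Prob(w_k\to w^*)=0$.
\end{lemma}
\begin{proof}
Translate so that $w^*=0$ and $F(0)=0$. Then $|F(w)|\le L\|w\|^2/2$. Let $H:=\grad^2F(0)$, and let $v$ be a unit vector with $Hv=-\gamma v$, $\gamma>0$. Choose $r\in(0,1]$ and $c_1,V_1>0$ such that, for $\|w\|\le r$,
\begin{equation} \label{eq_local}
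\|\grad F(w)\|\ge c_1\|w\|,\qquad F(w)\le\tfrac12\langle Hw,w\rangle+\tfrac\gamma8\|w\|^2,\qquad V(1+\Delta(w))\le V_1 .
\end{equation}

\emph{Step 1: almost surely on $\{w_k\to0\}$, we have $\sum_n\rho_n^3<\infty$.}
The quantity $\Theta:=1+\sup_k\|\bar A_k\|$ is almost surely finite. Let $r_n:=\max_{k\in I_n}\|w_k\|$ be attained at $k^*$, and take $n$ so large that $r_n\le r$. Put $\tau:=r_n/(2\Theta)\le1/2$. Every $j\in I_n$ with $|S_j-S_{k^*}|\le\tau$ has $\|w_j\|\ge r_n/2-2e_n$. As $t_n\ge1$, these indices have total weight $\sum\alpha_j\ge\tau-a_n$. Therefore
\[
r_n\le8e_n+4\Theta a_n\qquad\text{or}\qquad\Gamma_n\ge\frac{c_1^2r_n^3}{64\,\Theta}.
\]
By Lemma~\ref{lem_first}, $\sum_nr_n^3<\infty$. The claim follows from $\rho_n\le2r_n+\Theta a_n+2e_n+b_n$.

\emph{Step 2: a bounded submartingale.}
Constants $R\ge1$ and $0<\epsilon\le\min\{r/2,L^{-1/2}\}$ will be fixed in Step 3. For integers $N,Z\ge2$ define the $(\cG_n)$-stopping time
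\[
T:=\inf\{n\ge N:\ \|W_n\|>\epsilon\ \text{ or }\ \rho_{n-1}>\epsilon\ \text{ or }\ Z_{n-1}>Z\}.
\]
By Step 1, it is enough to prove that $\Prob(T=\infty)=0$ for all $N$ and $Z$. Put $u_n:=-F(W_n)$, so that $u_n\le1/2$ for $N\le n<T$. For $n\ge N$ define
\[
\Psi_n:=\begin{cases}1,&n\ge T,\\ \sqrt{u_n},&n<T\text{ and }u_n\ge Rb_n^2,\\ 0,&\text{otherwise.}\end{cases}
\]
We will find $c>0$ such that
\begin{equation} \label{eq_sub}
\E[\Psi_{n+1}-\Psi_n\mid\cG_n]\ge\frac cn\,\Prob(\Gamma_n\le1/n\mid\cG_n)\qquad\text{on }\{n<T\}.
\end{equation}
By Markov's inequality this gives $\E\Psi_{n+1}-\E\Psi_n\ge c\,(\Prob(T=\infty)/n-\E\Gamma_n)$. Since $0\le\Psi_n\le1$ and $\sum_n\E\Gamma_n<\infty$, summing over $n$ forces $\Prob(T=\infty)=0$.

It remains to prove \eqref{eq_sub}. Note that if $n<T$ and $\rho_n\le\epsilon$, then $\rho_n=D_n+b_n$ and $\|w_j\|\le2\epsilon\le r$ for all $j\in I_n$.

\emph{Step 3: the case $u_n\ge Rb_n^2$.}
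Let $\theta:=\min\{1/4,\mu c_1^2/(12L)\}$. For $j\in I_n$ put
\[
X_j:=\alpha_j\langle g_j,\E_j[A_j]-A_j\rangle\ind_{\{\|w_j\|\le r\}},\qquad
Y_j:=\alpha_j^2\big(V_1+\tfrac L2\|A_j\|^2\big)\ind_{\{\|w_j\|\le r\}} .
\]
Then $\E_j[X_j^2]\le V_1a_n\alpha_j\|g_j\|^2$ and $\E[\sum_jY_j\mid\cG_n]\le(1+L/2)V_1t_na_n$. Conditionally on $\cG_n$, apply \eqref{eq_ds} with $a=\theta u_n$ and $b=\mu/(4V_1a_n)$, and apply Markov's inequality to $\sum_jY_j$. Since $a_n/u_n\le1/R$, there is a constant $c'$, independent of $R$, $\epsilon$ and $n$, such that with conditional probability at least $1-c'/R$,
\[
\sum_{j=k_n}^k(X_j+Y_j)\le2\theta u_n+\frac\mu4\sum_{j=k_n}^k\alpha_j\|g_j\|^2\qquad\text{for all }k\in I_n .
\]
Suppose that this holds and that $\rho_n\le\epsilon$. Smoothness and \eqref{eq_moments} give
\[
-F(\hat w_{k+1})\ge(1-2\theta)u_n+\frac\mu4\sum_{j=k_n}^k\alpha_j\|g_j\|^2\qquad\text{for all }k\in I_n .
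\]
In particular $-F(w_j)\ge u_n/2$ on $I_n$, so $\|g_j\|^2\ge c_1^2\|w_j\|^2\ge c_1^2u_n/L$. Substituting this back gives $-F(\hat W_n)\ge(1+\theta)u_n$.

The event $\{\rho_n\le\epsilon,\ \chi_n=1\}$ has conditional probability at most $\epsilon$. Thus with conditional probability at least $1-c'/R-\epsilon$, either $T=n+1$ or $u_{n+1}\ge(1+\theta)u_n\ge Rb_{n+1}^2$. In both cases $\Psi_{n+1}\ge\sqrt{1+\theta}\,\Psi_n$. Fix $R$ and $\epsilon$ so that $(1-c'/R-\epsilon)\sqrt{1+\theta}\ge1+\theta/4$. The left side of \eqref{eq_sub} is then at least $\theta\Psi_n/4\ge\theta b_n/4\ge\theta/(4n)$.

\emph{Step 4: the case $u_n<Rb_n^2$.}
Here $\Psi_n=0$. Condition on $\cG_n^+$ and suppose that $\Gamma_n\le1/n$. If $\rho_n>\epsilon$ or $Z_n>Z$, then $\Psi_{n+1}=1$. Otherwise some $j\in I_n$ has $\|g_j\|\le n^{-1/2}\le\rho_n$, and so
\[
\|\hat W_n\|\le\|w_j\|+2D_n\le(1/c_1+2)\rho_n .
\]
Choose a constant $\Lambda>1$ so large that $\gamma(\Lambda-1)^2\ge8R$, and that $\langle Hy,y\rangle\le-\gamma\|y\|^2/2$ whenever $\|y-\Lambda v\|\le1$. Apply \eqref{eq_kick} with $z=\Lambda v-\hat W_n/\rho_n$ and $c_*:=c_*(\Lambda+1/c_1+2,Z)$. With conditional probability at least $c_*\rho_n$ we have $\|W_{n+1}/\rho_n-\Lambda v\|\le1$. On this event either $T=n+1$, or \eqref{eq_local} gives
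\[
u_{n+1}\ge\gamma\|W_{n+1}\|^2/8\ge R\rho_n^2\ge Rb_{n+1}^2 .
\]
In both cases $\Psi_{n+1}\ge\rho_n$. Hence $\E[\Psi_{n+1}\mid\cG_n^+]\ge c_*\rho_n^2\ge c_*/n$ on $\{\Gamma_n\le1/n\}$. This proves \eqref{eq_sub} with $c=\min\{\theta/4,c_*\}$.
\end{proof}

\subsection{General Negative Curvature}
In this subsection $F\in C^2$ and Assumption~\ref{ass_drift} holds. The drift conditions are stable under small relative changes of the gradient: with $\epsilon_1:=\mu/(8M)\le1/8$,
\begin{equation} \label{eq_stable}
\|g_k-h\|\le\epsilon_1\|h\|\quad\Longrightarrow\quad\langle\bar A_k,h\rangle\ge\frac\mu2\|h\|^2\ \text{ and }\ \|\bar A_k\|\le2M\|h\| .
\end{equation}
Indeed $\frac78\|h\|\le\|g_k\|\le\frac98\|h\|$, so $\langle\bar A_k,h\rangle\ge(\frac{49}{64}-\frac9{64})\mu\|h\|^2$. Our first use of this is to show that the displacement controls the gradient.

\begin{lemma} \label{lem_disp}
Almost surely $D_n\to0$ and $\sup_nZ_n<\infty$. There is a constant $C_1$ such that $\|\grad F(\hat W_n)\|\le C_1(D_n+e_n)$ for all $n$.
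\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $D_n\le M\sqrt{t_n\Gamma_n}+e_n$. Lemma~\ref{lem_first} gives $\sum_nD_n^2<\infty$ almost surely, which proves the first claim. Let $h:=\grad F(W_n)$. If $LD_n\le\epsilon_1\|h\|$, then \eqref{eq_stable} applies to every $k\in I_n$, and so
\[
D_n+e_n\ge\Big\|\sum_{k\in I_n}\alpha_k\bar A_k\Big\|\ge\frac\mu2\|h\| .
\]
Otherwise $\|h\|<LD_n/\epsilon_1$. In both cases we conclude from $\|\grad F(\hat W_n)\|\le\|h\|+LD_n$.
\end{proof}

Next we construct a cone of gradients which no admissible drift can leave.

\begin{lemma} \label{lem_cone}
Let $H$ be a symmetric matrix, and let $v$ be a unit eigenvector with a negative eigenvalue. There are a quadratic form $U$ and a number $\eta=\eta(H)>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $U(h)\ge\eta^2$ whenever $\|h-Hv\|\le2\eta$.
\item If $U(h)\ge0$, $\langle y,h\rangle\ge\frac\mu2\|h\|^2$, $\|y\|\le2M\|h\|$, $\|\tilde H-H\|\le\eta$ and $0<a\le\eta$, then
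\[
U(h-a\tilde Hy)\ge U(h)+\frac\mu8a\|h\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H^\dagger$ be the pseudoinverse of $H$, and let $P$ be the orthogonal projection onto $\ker H$. Set
\[
J:=-H^\dagger-\epsilon_1^{-2}\|H^\dagger\|P,\qquad U(h):=\tfrac12\langle Jh,h\rangle .
\]
Since $U(Hv)=-\frac12\langle Hv,v\rangle>0$, part (a) holds for small $\eta$. For (b), the inequality $U(h)\ge0$ implies $\|Ph\|\le\epsilon_1\|h\|$. As $HJ=-(I-P)$,
\[
-\langle Jh,Hy\rangle=\langle h,y\rangle-\langle Ph,y\rangle\ge\Big(\frac\mu2-2M\epsilon_1\Big)\|h\|^2=\frac\mu4\|h\|^2 .
\]
Expanding the quadratic form, we obtain
\[
U(h-a\tilde Hy)-U(h)\ge a\|h\|^2\Big(\frac\mu4-2M\|J\|\eta-2M^2\|J\|(\|H\|+\eta)^2\eta\Big),
\]
and the bracket is at least $\mu/8$ for small $\eta$.
\end{proof}

Fix such $H$, $v$, $U$ and $\eta$, and a constant $\omega>0$ with $U(h)\le\omega^2\|h\|^2$ for all $h$. Let $N_0$ be such that $a_n\le\min\{1,\eta,1/(4LM)\}$, and hence $t_n\le2$, for $n\ge N_0$.

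\begin{lemma} \label{lem_growth}
There are constants $\epsilon_2,c_2,C_2>0$ with the following property. Let $n\ge N_0$ and $h:=\grad F(W_n)$. Suppose that $U(h)>0$, that $e_n\le\epsilon_2\|h\|$, and that $\|\grad^2F(w)-H\|\le\eta$ whenever $\|w-W_n\|\le C_2\|h\|$. Then $D_n\le C_2\|h\|$ and
\[
U(\grad F(\hat W_n))\ge\big(\sqrt{U(h)}+c_2\|h\|\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $\beta:=\exp(8LM)$ and $C_2:=4M\beta+1$, and take $\epsilon_2\le\min\{1,\epsilon_1/(L\beta)\}$. Remove the noise from the epoch by setting $\tilde w_{k_n}:=W_n$ and $\tilde w_{k+1}:=\tilde w_k-\alpha_k\bar A_k$ for $k\in I_n$. The gradients $h_k:=\grad F(\tilde w_k)$ satisfy $\|h_k-g_k\|\le Le_n\le\epsilon_1\|h\|/\beta$ on $I_n$.

As long as $\|h_k\|\ge\|h\|/\beta$, implication \eqref{eq_stable} applies to $h_k$ and gives $\|h_{k+1}-h_k\|\le2LM\alpha_k\|h_k\|$. Since $2LM\alpha_k\le1/2$, the ratio $\|h_{k+1}\|/\|h_k\|$ then lies between $\exp(-4LM\alpha_k)$ and $\exp(4LM\alpha_k)$. By induction,
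\[
\|h\|/\beta\le\|h_k\|\le\beta\|h\|\quad\text{and}\quad\|\tilde w_k-W_n\|\le4M\beta\|h\|\qquad(k_n\le k\le k_{n+1}).
\]
This gives $D_n\le C_2\|h\|$. Moreover $h_{k+1}=h_k-\alpha_k\tilde H_k\bar A_k$, where $\tilde H_k$ is the average of $\grad^2F$ over the segment $[\tilde w_k,\tilde w_{k+1}]$, and $\|\tilde H_k-H\|\le\eta$ by hypothesis. Applying Lemma~\ref{lem_cone}(b) successively for $k\in I_n$ yields
\[
U(h_{k_{n+1}})\ge U(h)+\frac{\mu}{8\beta^2}\|h\|^2 .
\]
Finally $\|\grad F(\hat W_n)-h_{k_{n+1}}\|\le L\epsilon_2\|h\|$. After decreasing $\epsilon_2$, we therefore have $U(\grad F(\hat W_n))\ge U(h)+\mu\|h\|^2/(16\beta^2)$. Any $c_2>0$ with $2\omega c_2+c_2^2\le\mu/(16\beta^2)$ now works.
\end{proof}

For $\delta\in(0,1]$, let $\mathcal S(H,\delta)$ be the closed set of points $x$ such that $\|\grad^2F(w)-H\|\le\eta(H)$ whenever $\|w-x\|\le\delta$.

\begin{lemma} \label{lem_visits}
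If $\sigma>0$, then almost surely $W_n\in\mathcal S(H,\delta)$ for only finitely many $n$.
\end{lemma}
\begin{proof}
Fix an integer $Z\ge1$. We choose constants in the following order. Put $\kappa:=2\sqrt{C_0(1+Z)}$ and $C_3:=1+\omega/c_2$. Take $R\ge\omega$ with
\begin{equation} \label{eq_R}
\frac{C_0(1+Z)\,\omega^2}{\epsilon_2^2R^2}\sum_{i\ge0}(1+c_2/\omega)^{-2i}\le\frac14 .
\end{equation}
Take $\Lambda\ge1$ with $\eta\Lambda\ge\max\{R,\ C_1(1+\kappa)+L\}$, and put $c_*:=c_*(\Lambda,Z)$. Last, take $\epsilon>0$ with
\begin{equation} \label{eq_eps}
(\Lambda+2)\epsilon\le\delta/4,\qquad(C_2+1)C_3\,\epsilon\le\delta/4 .
\end{equation}
Write $\gamma_n:=\|\grad F(W_n)\|$. Call epoch $n$ \emph{calm} if $\gamma_n\le\epsilon$, $\rho_n\le\epsilon$, $\Delta(W_n)\le Z$ and $Z_n\le Z$. This event is in $\cG_n^+$. Let $\mathcal B_N$ be the event that some epoch $n\ge N$ is not calm. We claim that, for $N\ge N_0$,
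\begin{equation} \label{eq_claim}
\Prob(\mathcal B_N\mid\cG_N)\ge c_*\delta/20\qquad\text{on }\{W_N\in\mathcal S(H,\delta)\}.
\end{equation}

The claim implies the lemma. For fixed $N'$, L\'evy's zero-one law gives $\Prob(\mathcal B_{N'}\mid\cG_N)\to\ind_{\mathcal B_{N'}}$ as $N\to\infty$, and $\mathcal B_N\subseteq\mathcal B_{N'}$ for $N\ge N'$. So, almost surely, infinitely many visits to $\mathcal S(H,\delta)$ imply that for every $Z$ infinitely many epochs are not calm. But by Lemmas~\ref{lem_first} and \ref{lem_disp}, almost surely there is a $Z$ for which all late epochs are calm.

We now prove \eqref{eq_claim}, working on the event $\{W_N\in\mathcal S(H,\delta)\}$.

\emph{Step 1: escape from inside the cone.}
Suppose that $n_0>N$ and
\begin{equation} \label{eq_inside}
\|W_{n_0}-W_N\|\le\delta/2,\qquad U(\grad F(W_{n_0}))\ge R^2b_{n_0}^2 .
\end{equation}
We show that $\Prob(\mathcal B_N\mid\cG_{n_0})\ge1/2$. Call epoch $j$ \emph{regular} if it is calm and $e_j\le\epsilon_2\gamma_j$. Let $T$ be the first epoch $j\ge n_0$ which is not regular or has $\chi_j=1$. Note that $\{j\le T\}\in\cG_j$.

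Lemma~\ref{lem_growth} applies to every regular epoch $j$ with $n_0\le j\le T$. To see this, suppose that it applies to the epochs $i=n_0,\ldots,j-1$. None of them ends with a kick, so the numbers $\phi_i:=\sqrt{U(\grad F(W_i))}$ are defined and positive for $n_0\le i\le j$. For $n_0\le i<j$ we have $\phi_{i+1}\ge\phi_i+c_2\gamma_i$ and $\|W_{i+1}-W_i\|\le C_2\gamma_i$. Hence $c_2\sum_{i=n_0}^{j-1}\gamma_i\le\phi_j\le\omega\gamma_j\le\omega\epsilon$, and so
\begin{equation} \label{eq_length}
\sum_{i=n_0}^j\gamma_i\le C_3\epsilon .
\end{equation}
By \eqref{eq_eps}, the ball of radius $C_2\gamma_j$ about $W_j$ lies within distance $\delta/2+C_2C_3\epsilon\le\delta$ of $W_N$. Thus the lemma applies to epoch $j$ as well.

Since $\gamma_i\ge\phi_i/\omega$, it follows that
\begin{equation} \label{eq_exp}
\omega\gamma_j\ge\phi_j\ge(1+c_2/\omega)^{j-n_0}Rb_{n_0}\qquad(n_0\le j\le T).
\end{equation}
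Calm epochs have $\gamma_j\le\epsilon$, so $T$ is finite. By Lemma~\ref{lem_first}(b), Chebyshev's inequality, \eqref{eq_exp} and $a_j\le b_{n_0}^2$, the conditional probability that epoch $T$ is calm but not regular is at most the left side of \eqref{eq_R}. For a regular epoch $j\le T$, \eqref{eq_exp} gives $b_j\le\gamma_j$, and so $\rho_j\le(C_2+1)\gamma_j$. If epoch $T$ is regular, it ends with a kick. The conditional probability of this is
\[
\E\Big[\sum_{j\ge n_0}\rho_j\ind_{\{j\le T,\ j\text{ regular}\}}\ \Big|\ \cG_{n_0}\Big]\le(C_2+1)C_3\epsilon\le\frac14
\]
by \eqref{eq_length}. So with conditional probability at least $1/2$, epoch $T$ is not calm.

\emph{Step 2: a kick arrives in time.}
For $n\ge N$ define
\begin{align*}
\mathcal A_n&:=\Big\{\chi_N=\cdots=\chi_{n-1}=0,\ \sum_{j=N}^{n-1}\rho_j\le\delta/4\Big\}\in\cG_n,\\
\mathcal N_n&:=\{\Delta(W_n)\le Z,\ e_n>\kappa\rho_n\}\in\cG_n^+ .
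\end{align*}
The events $\mathcal A_n\cap\{\chi_n=1\}$ are disjoint, so their union has conditional probability $p_0:=\E[\sum_n\rho_n\ind_{\mathcal A_n}\mid\cG_N]$. Outside this union we have $\sum_n\rho_n\ind_{\mathcal A_n}>\delta/4$, because $\sum_n\rho_n=\infty$. Hence $p_0\ge(1-p_0)\delta/4$, which gives $p_0\ge\delta/5$. By Lemma~\ref{lem_first}(b) and the choice of $\kappa$,
\[
\E[\rho_n\ind_{\mathcal N_n}\mid\cG_n]\le\kappa^{-1}\ind_{\{\Delta(W_n)\le Z\}}\E[e_n\mid\cG_n]\le\tfrac12\sqrt{a_n}\le\tfrac12\E[\rho_n\mid\cG_n].
\]
Consequently
\begin{equation} \label{eq_timely}
\E\Big[\sum_{n\ge N}\rho_n\ind_{\mathcal A_n\setminus\mathcal N_n}\ \Big|\ \cG_N\Big]\ge\frac{p_0}2\ge\frac\delta{10}.
\end{equation}

\emph{Step 3: the kick lands in the cone.}
We show that
\begin{equation} \label{eq_land}
\Prob(\{\chi_n=1\}\cap\mathcal B_N\mid\cG_n^+)\ge c_*\rho_n/2\qquad\text{on }\mathcal A_n\setminus\mathcal N_n .
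\end{equation}
If epoch $n$ is not calm, the left side equals $\rho_n$. Otherwise $\rho_n=D_n+b_n\le\epsilon$ and $e_n\le\kappa\rho_n$, so Lemma~\ref{lem_disp} gives $\|\grad F(\hat W_n)\|\le C_1(1+\kappa)\rho_n$. Also $\|\hat W_n-W_N\|\le\sum_{j=N}^nD_j\le\delta/4+\epsilon$.

By \eqref{eq_kick}, with conditional probability at least $c_*\rho_n$ we have $\chi_n=1$ and $W_{n+1}=\hat W_n+\rho_n(\Lambda v+y)$ for some $\|y\|\le1$. By \eqref{eq_eps}, the segment $[\hat W_n,W_{n+1}]$ then lies within distance $\delta/2$ of $W_N$. The average $\tilde H$ of the Hessian over it satisfies $\|\tilde H-H\|\le\eta$ and $\|\tilde H\|\le L$. From $\grad F(W_{n+1})=\grad F(\hat W_n)+\rho_n\tilde H(\Lambda v+y)$ we get
\[
\Big\|\frac{\grad F(W_{n+1})}{\Lambda\rho_n}-Hv\Big\|\le\eta+\frac{C_1(1+\kappa)+L}{\Lambda}\le2\eta .
\]
Lemma~\ref{lem_cone}(a) gives $U(\grad F(W_{n+1}))\ge(\eta\Lambda\rho_n)^2\ge R^2b_{n+1}^2$. Thus \eqref{eq_inside} holds with $n_0=n+1$, and Step 1 proves \eqref{eq_land}. Summing \eqref{eq_land} over the disjoint events $\mathcal A_n\cap\{\chi_n=1\}$ and using \eqref{eq_timely} gives \eqref{eq_claim}.
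\end{proof}

\subsection{Second-Order Convergence}
The lemmas combine to give our main result.

\begin{theorem} \label{thm_main}
Let Assumptions~\ref{ass_smooth}--\ref{ass_res} hold, and run Algorithm~\ref{alg} with learning rates satisfying \eqref{eq_lr}.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma\ge0$, $F(w_k)$ converges almost surely, and $\grad F(w_k)\to0$ almost surely and in mean square.
\item If $\sigma>0$ and $F\in C^2$, then almost surely no accumulation point of $\{w_k\}$ is a nondegenerate saddle.
\item If $\sigma>0$, $F\in C^2$ and Assumption~\ref{ass_drift} holds, then almost surely every accumulation point of $\{w_k\}$ is second-order stationary. If in addition $\grad^2F$ is uniformly continuous, then
\[
\|\grad F(w_k)\|^2+\lambda_-(w_k)\to0\qquad\text{almost surely and in expectation.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is contained in Lemma~\ref{lem_first}.

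For (ii), we first note that, almost surely, an isolated critical point $w^*$ can be an accumulation point only if it is the limit. Indeed, for small $\epsilon$ the gradient is bounded away from zero on the shell $\epsilon/2\le\|w-w^*\|\le\epsilon$. By Lemma~\ref{lem_first}(c), late iterates neither lie in this shell nor jump across it. Nondegenerate saddles are isolated critical points, so there are at most countably many, and Lemma~\ref{lem_nondeg} gives (ii).

For (iii), the set of symmetric matrices with a negative eigenvalue is covered by the open balls of radius $\eta(H)/2$ about its members $H$. Take a countable subcover with centres $H_i$. By Lemma~\ref{lem_visits}, almost surely each set $\mathcal S(H_i,1/j)$ contains $W_n$ for only finitely many $n$. We work on this event, and may assume that $D_n\to0$ and $g_k\to0$.

Suppose that a subsequence of $\{w_k\}$ converges to a saddle, or that $\grad^2F$ is uniformly continuous and $\lambda_-(w_k)\not\to0$. As $\|\grad^2F\|\le L$, in either case we may pass to a subsequence along which $\grad^2F(w_k)\to H'$, where $H'$ has a negative eigenvalue. Choose $i$ with $\|H'-H_i\|<\eta(H_i)/2$. By continuity at the saddle, or by uniform continuity, there is $j$ such that $\|\grad^2F(w)-H'\|\le\eta(H_i)/2$ whenever $\|w-w_k\|\le2/j$ and $k$ is a large index in the subsequence. Since $\|w_k-W_n\|\le D_n$ for $k\in I_n$, we get $W_n\in\mathcal S(H_i,1/j)$ infinitely often, a contradiction. Convergence in expectation follows from (i) and from $0\le\lambda_-\le L$.
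\end{proof}

For favourable landscapes, the adversary therefore cannot prevent minimization.

\begin{corollary} \label{cor_min}
In the setting of Theorem~\ref{thm_main}(ii), suppose that $F$ has bounded sublevel sets.
\begin{enumerate}[label=(\alph*)]
\item If all critical points are nondegenerate, then $w_k$ converges almost surely to a strict local minimizer.
\item If Assumption~\ref{ass_drift} holds and every second-order stationary point is a global minimizer, then $F(w_k)\to\min F$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $F(w_k)$ converges, the iterates are bounded and have an accumulation point, which is critical. In (a) this point is isolated, so it is the limit, and its Hessian is positive definite by Theorem~\ref{thm_main}(ii). In (b) it is a global minimizer by Theorem~\ref{thm_main}(iii).
\end{proof}

\section{Convergence Rate \& Limitations} \label{sec_rate}
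The kicks add only the term $L\sigma^2$ to the bound in \cite[Corollary 4.1]{RS}.

\begin{corollary} \label{cor_rate}
Let Assumptions~\ref{ass_smooth}--\ref{ass_res} hold with $\nu=0$, and let \eqref{eq_lr} hold with $LB'\alpha_0\le\mu$. Put $Q_K:=\sum_{k<K}\alpha_k^2$. Then for every $\sigma\ge0$ and $K\ge1$,
\[
\min_{0\le k<K}\E\|\grad F(w_k)\|^2\le\frac{\exp(LA'Q_K)\,(2\Delta_0+LC'Q_K+L\sigma^2)}{\mu S_K}.
\]
In particular, $\alpha_k=\alpha_0(k+1)^{-p}$ with $p\in(1/2,1)$ gives $\min_{k<K}\E\|\grad F(w_k)\|=\bigO(K^{-(1-p)/2})$.
\end{corollary}
\begin{proof}
Keeping the original constants in the derivation of \eqref{eq_descent}, and using $LB'\alpha_k\le\mu$, we have
\[
\frac\mu2\alpha_k\E\|g_k\|^2\le(1+LA'\alpha_k^2)\E\Delta_k-\E\Delta_{k+1}+\frac L2\big(C'\alpha_k^2+\E\|\xi_k\|^2\big).
\]
Divide by $\prod_{j\le k}(1+LA'\alpha_j^2)\in[1,\exp(LA'Q_K)]$, sum over $k<K$, and use \eqref{eq_budget}.
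\end{proof}

In the rest of this section we fix $\alpha\in(0,\pi/2)$ and put $s:=\sin\alpha$. The examples prescribe the aggregates directly, so they describe what the assumptions allow and are not attacks on a particular rule. We will use the fact that
\begin{equation} \label{eq_ball}
\|\E_k[A_k]-g_k\|\le s\|g_k\|
\end{equation}
implies Assumption~\ref{ass_drift} and the first two conditions of Assumption~\ref{ass_res}, with $\nu=0$.

\subsection{Dependence on the Dimension}
A standard hidden-direction argument shows that any second-order complexity bound in this model is exponential in $d$.

\begin{proposition} \label{prop_dim}
For a unit vector $v\in\R^d$, let $F_v(w):=\frac12\|w\|^2+2\cos\langle v,w\rangle$. Consider any randomized method which observes only the aggregates at $K$ adaptively chosen points and then outputs a point $w$. There are a $v$ and noiseless aggregates for $F_v$ satisfying \eqref{eq_ball} such that
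\[
\Prob\big(\|\grad F_v(w)\|\le1\text{ and }\lambda_-(w)\le1/2\big)\le2(K+1)\exp(-ds^2/32).
\]
\end{proposition}
\begin{proof}
Call $w$ \emph{blind} if $|\langle v,w\rangle|\le s\|w\|/4$. Let the aggregate be $w$ at blind points and $\grad F_v(w)$ elsewhere. At a blind point $\|\grad F_v(w)-w\|\le s\|w\|/2$. Hence $\|\grad F_v(w)\|\ge\|w\|/2$, and \eqref{eq_ball} holds. A blind point with $\|\grad F_v(w)\|\le1$ has $|\langle v,w\rangle|\le1/2$, and so $\lambda_-(w)\ge2\cos(1/2)-1>1/2$.

Run the method with every query $w$ answered by $w$. Its $K+1$ points do not depend on $v$. For $v$ uniform on the sphere, the cap bound $\Prob(\langle v,u\rangle\ge t)\le\exp(-dt^2/2)$ for unit $u$ \cite{Ball} shows that all of them are blind, except with probability at most $2(K+1)\exp(-ds^2/32)$. When all are blind, this run is the true run and its output fails. Averaging over $v$ completes the proof.
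\end{proof}

\subsection{Necessity of the Kicks and of Bounded Drift}
Finally we show that random initialization and Gaussian noise cannot replace the kicks, and that the last conclusion of Theorem~\ref{thm_main} needs Assumption~\ref{ass_drift}.

\begin{proposition} \label{prop_examples}
Let $\alpha_k=\alpha_0(k+1)^{-p}$ with $\alpha_0\le1$ and $p\in(1/2,1)$. Each of the following occurs for some objective with bounded derivatives of all orders, under Assumptions~\ref{ass_smooth}--\ref{ass_res} with angle $\alpha$ and $\nu=0$.
\begin{enumerate}[label=(\alph*)]
\item $\sigma=0$, Assumption~\ref{ass_drift} holds, and $w_k$ converges to a nondegenerate saddle for all $w_0$ in a nonempty open set.
\item $\sigma=0$, Assumption~\ref{ass_drift} holds, the errors $A_k-\E_k[A_k]$ are independent $N(0,\tau^2I)$ for any given $\tau>0$, and $\liminf_k\lambda_-(w_k)\ge1$ with positive probability.
\item $\sigma>0$ is arbitrary, and $\liminf_k\lambda_-(w_k)\ge1$ with positive probability.
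\end{enumerate}
\end{proposition}
\begin{proof}
Let $G(w)$ be $\grad F(w)$ plus a standard Gaussian vector. In each example $\E_k\|A_k\|^2$ is bounded, so all second moment conditions hold.

For (a), let $F(x,y):=\cos y-\cos x$. Let the aggregate be $(\sin x,y)$ when $2|y|\le s|\sin x|$, and $\grad F(x,y)$ otherwise. Then \eqref{eq_ball} holds. Suppose that $0<x_k<1$ and $|y_k|<sx_k/4$. The first case then applies, so $(1-\alpha_k)x_k<x_{k+1}\le(1-\alpha_k/2)x_k$ and $y_{k+1}=(1-\alpha_k)y_k$. This open region is therefore invariant, and the iterates in it converge to the saddle $(0,0)$.

For (b) and (c), choose $\beta>0$ so small that $\vartheta:=(1-p)(\beta+1)/(\beta+2)<p/2$. Note that also $\vartheta<1-p$. Let $f(x):=(1+x^2)^{-\beta/2}$ and $F(x,y,z):=f(x)+\cos y$, and define
\[
\Phi(x,y,z):=\begin{cases}(f'(x),y,0),&2|y|\le s|f'(x)|,\\ \grad F(x,y,z),&\text{otherwise.}\end{cases}
\]
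Then $\|\Phi-\grad F\|\le s\|\grad F\|$. In (b), let $A_k$ be $\Phi(w_k)$ plus the Gaussian error. In (c), let $A_k:=\Phi(w_k)+(0,0,1)$. The added vector is orthogonal to the gradient, and it forces $\rho_n=\chi_n=1$ and $Z_n=n+1$. In both cases
\[
x_{k+1}=x_k-\alpha_kf'(x_k)+\varphi_k,\qquad y_{k+1}=y_k-\alpha_k\Phi_2(w_k)+\psi_k,
\]
where all $\varphi_k,\psi_k$ are independent centred Gaussians with a deterministic variance $v_k$. In (b), $v_k=\tau^2\alpha_k^2$. In (c), $v_k=\sigma^2/(3(n+1)^2)$ if $k+1=k_{n+1}$, and $v_k=0$ otherwise.

As $\sum_kv_k<\infty$, Kolmogorov's inequality gives $b>0$ such that $\mathcal E_1:=\{\sup_k|\sum_{j<k}\varphi_j|\le b\}$ has positive probability. Start from $(b+1,0,0)$. On $\mathcal E_1$, induction shows that $\bar x_k:=x_k-\sum_{j<k}\varphi_j$ is increasing and that $1\le\bar x_k/(b+1)\le x_k\le2\bar x_k$. For $x\ge1$, $|f'(x)|$ lies between two positive multiples of $x^{-\beta-1}$. Hence $\bar x_{k+1}^{\beta+2}\le\bar x_k^{\beta+2}+\bigO(\alpha_k)$, and so $x_k^{\beta+2}=\bigO((k+1)^{1-p})$. It follows that
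\[
s|f'(x_k)|\ge2c\,(k+1)^{-\vartheta}\qquad\text{for all $k$ on }\mathcal E_1,
\]
with a deterministic $c>0$.

Let $\tilde y_0:=0$ and $\tilde y_{k+1}:=(1-\alpha_k)\tilde y_k+\psi_k$. In (b), the variance of $\tilde y_k$ is $\bigO(k^{-p})$, by induction using $\alpha_k-\alpha_{k+1}=o(\alpha_k^2)$. In (c), each epoch multiplies the variance by at most $\exp(-2)$ before the kick, so in epoch $n$ it is $\bigO(n^{-2})=\bigO(k^{-2(1-p)})$. In both cases the Gaussian tail probabilities $\Prob(|\tilde y_k|>c(k+1)^{-\vartheta})$ are less than one and summable. \v Sid\'ak's inequality \cite{Sidak} states that $\Prob(\bigcap_k\{|Y_k|\le c_k\})\ge\prod_k\Prob(|Y_k|\le c_k)$ for centred, jointly Gaussian $Y_k$. Therefore
\[
\mathcal E_2:=\{|\tilde y_k|\le c(k+1)^{-\vartheta}\text{ for all }k\}
\]
has positive probability, and it is independent of $\mathcal E_1$. On $\mathcal E_1\cap\mathcal E_2$, induction shows that the first case in the definition of $\Phi$ always applies. Thus $y_k=\tilde y_k\to0$ and $\lambda_-(w_k)\ge\cos y_k\to1$.
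\end{proof}

\section{Conclusion} \label{sec_conclusion}
A resilient aggregator ensures that the gradient vanishes, but leaves the adversary considerable control over where it vanishes. Kicks whose size and frequency follow the observed displacement exclude nondegenerate saddles under the assumptions of \cite{RS}, and all saddles under bounded drift, without changing the first-order rate. It remains to find a rate for the curvature in fixed dimension. It would also be useful to know whether a server which inspects the individual messages can avoid the exponential cost in Proposition~\ref{prop_dim} when the corrupted nodes change from round to round.

\end{document}
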